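# The Price of Adapting to Both Path-length and Temporal Variability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret is usually bounded through the path-length $C_T$ of the minimizers or the temporal variability $V_T$ of the losses. Zhang, Zhao and Zhou [2020] showed that one gradient per round suffices to obtain the smaller of the two classical bounds. This paper determines what such adaptivity costs at the *optimal* rates for exact first-order feedback. For deterministic algorithms it is not free. Regret $K(1+C_T)$ forces regret $\sqrt{TV_T/K}$, and a matching algorithm exists for every $K$. As a result, if the learner knows that $C_T\le C$ or $V_T\le V$ but not which, the deterministic minimax regret is $C+T^{1/3}V^{2/3}+(TCV)^{1/3}$. Randomization removes the last term: one algorithm attains $\min\{1+C_T,\ T^{1/3}(1+V_T)^{2/3}\}$ without knowing either regularity. The upper bounds hold on every convex body up to $\mathrm{poly}(d,\log T)$ factors. The lower bounds match them up to logarithms in dimension $d\asymp\log T$, and the separation remains polynomial in every sufficiently large fixed dimension.

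## 1 INTRODUCTION

In online convex optimization, a learner picks a point $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ in each of $T$ rounds and pays $f_t(x_t)$ for a convex loss $f_t$. In a changing environment, its performance is measured by the *dynamic regret*

$$\mathbf{Reg}_T^d=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*),\qquad x_t^*\in\arg\min_{x\in\mathcal X}f_t(x).$$

This quantity can be small only if the environment is regular. The two standard regularities are the *path-length* and the *temporal variability*,

$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|.$$

Write $\bar C=1+C_T$ and $\bar V=1+V_T$. Either regularity can be small while the other is of order $T$, so a learner should exploit whichever is present. Jadbabaie et al. [2015] gave the first such algorithm. Zhang et al. [2020] gave a deterministic one that queries a single gradient per round and guarantees

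$$\mathbf{Reg}_T^d\le O\big(\min\{\sqrt{T\bar C},\ T^{2/3}\bar V^{1/3}\}\big).\tag{1}$$

Bound (1) suggests that adapting to the two regularities is free. However, its two rates are those of *noisy* feedback, whereas the algorithm receives exact gradients. Is adaptivity still free at the rates that exact feedback permits?

We answer this for a learner that observes $f_t(x_t)$ and one subgradient at $x_t$. Throughout, $\widetilde O$ hides factors polynomial in $d$ and $\log T$, and $\widetilde\Omega$ hides factors polynomial in $d$ and $T^{1/d}$. Both are polylogarithmic when $d\asymp\log T$.

- **Deterministic learners face a trade-off.** Taken separately, the optimal rates are $\bar C$ and $T^{1/3}\bar V^{2/3}$, and each is attained deterministically. No deterministic algorithm attains both. Theorems 1 and 3 identify the whole trade-off curve.
- **Randomized learners do not.** Theorem 2 gives expected regret $\widetilde O(\min\{\bar C,T^{1/3}\bar V^{2/3}\})$. Per round, this is the square of the rate in (1).

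For example, suppose that either $C_T\le T^{1/3}$ or $V_T\le1$. A learner that is told which case holds has regret about $T^{1/3}$, and so does a randomized learner that is not told. For a deterministic learner that is not told, the minimax regret is $T^{4/9}$.

## 2 RELATED WORK

### 2.1 STATIC REGRET

Online gradient descent has $O(\sqrt T)$ static regret [Zinkevich, 2003]. In high dimension this is unimprovable even for one fixed loss [Nemirovski and Yudin, 1983], so faster rates must depend on $d$. When the losses share a minimizer, cutting-plane methods have regret $O(d\log T)$ [Gollapudi et al., 2021], and $O(\sqrt d)$ is attainable [Gupta et al., 2026]. Sakaue [2026] allows a fixed comparator that is only approximately optimal. His bound is the closest precedent for our Lemma 1.

### 2.2 DYNAMIC REGRET

**Path-length Bound.** The rate $\sqrt{T\bar C}$ is achieved by Zinkevich [2003] when $C_T$ is known, and by Zhang et al. [2018] when it is not. Yang et al. [2016] obtain $O(\bar C)$ from exact gradients for smooth losses whose gradients vanish at the minimizers. Paes Leme et al. [2021] track a moving scalar target from sign feedback.

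**Temporal Variability Bound.** Besbes et al. [2015] prove that $T^{2/3}V_T^{1/3}$ is optimal for noisy gradients. With exact gradients and known $V_T$, periodically restarting the algorithm of Sakaue [2026] gives $\widetilde O(\sqrt{T\bar V})$.

**Adaptive Bound.** With full information, playing the previous minimizer gives $O(\min\{\bar C,\bar V\})$ [Jadbabaie et al., 2015, Campolongo and Orabona, 2021]. Zhao and Zhang [2020] obtain this rate for smooth, strongly convex losses from several gradients per round. For a different problem, Qian and Wei [2026] show that static and dynamic regret in bandits conflict against adaptive adversaries but can be reconciled against oblivious ones. Table 1 lists the adaptive bounds for Lipschitz convex losses.

*Table 1: Adaptive dynamic regret bounds. The last two rows omit $\mathrm{poly}(d,\log T)$ factors.*

| feedback and learner | regret bound | reference |
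|---|---|---|
| whole function | $\min\{\bar C,\bar V\}$ | Campolongo and Orabona [2021] |
| one gradient, deterministic | $\min\{\sqrt{T\bar C},\ T^{2/3}\bar V^{1/3}\}$ | Zhang et al. [2020] |
| one value and gradient, deterministic | $\min\{K\bar C,\ \sqrt{T\bar V/K}+T^{1/3}\bar V^{2/3}\}$, tight | Theorems 1 and 3 |
| one value and gradient, randomized | $\min\{\bar C,\ T^{1/3}\bar V^{2/3}\}$, each term tight | Theorems 2 and 3 |

## 3 THE PROPOSED ALGORITHMS

The set $\mathcal X$ is compact and convex, with nonempty interior and Euclidean diameter at most 1. Each $f_t:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. The losses, together with a measurable choice of subgradient at every point, are fixed in advance. The learner knows $\mathcal X$ and $T\ge2$, and observes $f_t(x_t)$ and the subgradient $g_t$ at $x_t$. We write $L=\lceil\log_2T\rceil$ and $\Delta_t(x)=f_t(x)-f_t(x_t^*)\in[0,1]$.

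The two regularities call for opposite behavior. If $V_T$ is small, a faint slope may lead to a distant minimizer, and the learner should follow it. If $C_T$ is small, the same slope may be a lure, and the learner should stay close to where it is.

### 3.1 TWO BUILDING BLOCKS

**The Tracker.** At each step $i\le T$, a *tracker* is shown $m\le L+1$ hints $y_i^1,\dots,y_i^m\in\mathcal X$, outputs $z_i\in\mathcal X$, and receives a vector $\gamma_i$ with $\|\gamma_i\|\le1$. Its state changes only when it receives a vector.

**Lemma 1.** *There are a deterministic tracker and a number $1\le\kappa=O(\sqrt L(d+L))$ with the following property. Each run defines numbers $\mu_i\ge0$, with $\mu_i\ge\|z_{i+1}-z_i\|$ whenever steps $i$ and $i+1$ have the same hints. Let $I$ be an interval of steps, and let $u_i\in\mathcal X$ and $a_i,b_i\ge0$ satisfy $\langle\gamma_i,z_i-u_i\rangle\ge a_i-b_i$ on $I$. Then*

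$$\sum_{i\in I}(a_i+\mu_i)\le3\sum_{i\in I}b_i+\kappa(1+P),$$

*where $P$ is the path-length of $(u_i)_{i\in I}$. If $u_i=y_i^k$ for one fixed $k$, we may take $P=0$.*

The tracker is a Gaussian-smoothed leader [Abernethy et al., 2014] applied to a work function. It is modeled on the Steiner point methods for convex body chasing [Bubeck et al., 2020, Sellke, 2020].

**The Cutter.** This is the center of gravity method [Levin, 1965, Newman, 1965]. Starting from $S_1=\mathcal X$, it outputs the centroid $c_i$ of $S_i$, receives $\gamma_i$ with $\|\gamma_i\|\le1$, and sets $S_{i+1}=\{u\in S_i:\langle\gamma_i,u-c_i\rangle\le0\}$. A *run* consists of $N=2dL$ cuts.

**Lemma 2.** *For every run and every $u\in\mathcal X$, some $i\le N$ satisfies $\langle\gamma_i,c_i-u\rangle\le1/T$.*

### 3.2 ADAPTIVE BOUND FOR DETERMINISTIC LEARNERS

Fix $K\ge1$. A base algorithm walks from the tracker's point toward the cutter's point for as long as the slope is sufficiently negative. Its speed $s$ and slope threshold $\epsilon$ satisfy two constraints. The constraint $s\le K\epsilon$ keeps the distance traveled within $K$ times the improvement observed on the way, which protects the path-length bound. The constraint $s^2\le\epsilon$ lets that improvement pay for overshooting on the last step, which protects the temporal variability bound.

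**Algorithm 1: Master Algorithm** (input $K$)

1. For $j=0,\dots,L$, create base algorithm $j$ with $s_j=2^{-j}$ and $\epsilon_j=\max\{s_j/K,s_j^2\}$.
2. Proceed in cycles. In each cycle, every active base plays one round.
3. For $k=0,\dots,L$, the current hint with window $2^k$ is the point of smallest observed loss among the last $2^k$ rounds. (Use all past rounds if there are fewer, and any point in round 1.)
4. After each cycle, deactivate every base $j$ whose cumulative loss exceeds that of base 0 by more than $M(1+T\epsilon_j)$. The value $M=O(dL^3)$ is fixed in Appendix B.

**Algorithm 2: Base Algorithm** (input $s,\epsilon,K$)

Keep a private tracker and a private cutter, and restart the cutter after each run. Repeat the following *walk*.

1. Set $\theta=1/T$. Copy the master's hints and keep them frozen during the walk.
2. In the next own round, let $z$ and $c$ be the outputs of the tracker and the cutter. Play $x=z+\theta(c-z)$, observe $g$, and put $h=\langle g,c-z\rangle$.
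3. If $h\le-\epsilon$ and $\theta<1$, the round is an *advance*. Send $g$ to the tracker, set $\theta\leftarrow\min\{1,(1+s)\theta\}$, and return to step 2.
4. Otherwise, send $g$ to the cutter and end the walk. If this was the walk's first round, send $g$ to the tracker. If not, the round is a *collision*, and the tracker is sent $g/(6K)$.

**Lemma 3.** *Consider an interval of the rounds played by one base algorithm. Let $u_t$ and $P$ be as in Lemma 1, and put $B=\sum_t\Delta_t(u_t)+\kappa(1+P)$, summing over these rounds. Then $\sum_t\Delta_t(x_t)=O(\min\{KB,\ B+V_T\})$.*

**Theorem 1.** *For every $K\ge1$, Algorithm 1 is deterministic and satisfies*

$$\mathbf{Reg}_T^d\le O(dL^4)\cdot\min\Big\{K(1+C_T),\ \ 1+\sqrt{TV_T/K}+T^{1/3}V_T^{2/3}\Big\}.$$

**Remark 1.** The choice $K=1$ gives the rate $\bar C$, and $K=T$ gives the rate $R^\star:=T^{1/3}\bar V^{2/3}$. Section 4 shows that the trade-off between them cannot be improved.

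### 3.3 ADAPTIVE BOUND FOR RANDOMIZED LEARNERS

A randomized learner can test its own performance at times that the environment cannot foresee. Random tests at several scales are familiar from non-stationary bandits [Auer et al., 2019, Wei and Luo, 2021]. Here the scale is the distance of a probe from the tracker's point.

The algorithm alternates between two stages. The first relies on $C_T$ being small until it finds evidence to the contrary. The second does the same for $V_T$.

**Algorithm 3.** For $R=1,2,4,\dots$, run an audit stage and then a monitored stage, stopping at round $T$. Every stage uses fresh subroutines, starts with score 0, and ends when its score is at least $R$.

*Audit stage.* Use blocks of $N'=N(L+1)$ rounds. At the start of a block, let $z$ be the tracker's output and choose one of the following options.

- For each radius $\ell\in\{1,\frac12,\dots,2^{-L}\}$, with probability $\pi_\ell=\min\{1,R/(\ell T)\}/(2L+2)$, *audit at radius $\ell$*. Perform one run of a new cutter. For each centroid $c$, play $z+\theta(c-z)$ for $\theta=\ell,\ell/2,\dots,\ell2^{-L}$, and cut with the subgradient seen at $\theta=\ell$. Then add $\min\{R,G/\pi_\ell\}$ to the score, where $G=\sum_{t\in\text{block}}\langle g_t,z-x_t\rangle^+$.
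- With the remaining probability, *track*. Play $z$ throughout the block and send the average subgradient to the tracker. For $k=0,\dots,L$, the hint with window $2^k$ is the point of smallest average loss among the last $2^k$ tracking blocks.

*Monitored stage.* Keep a copy of Algorithm 1 with $K=T$, and let $y_t$ be the point it would play next. Keep a tracker with the single hint $y_t$ and output $z_t$. In each round, choose one of three actions uniformly.

- Play $y_t$ and pass the feedback to Algorithm 1.
- Play $z_t$ and send $g_t$ to the tracker.
- Play a uniform point of the segment $[z_t,y_t]$ and add $\langle g_t,y_t-z_t\rangle^+$ to the score.

**Lemma 4.** *Given the history before it, either stage has expected regret $\widetilde O(R+\min\{\bar C,R^\star\})$. The score reaches $R$ with probability $\widetilde O(\bar C/R)$ in an audit stage, and with probability $\widetilde O(R^\star/R)$ in a monitored stage.*

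**Theorem 2.** *Algorithm 3 satisfies*

$$\mathbb E\,\mathbf{Reg}_T^d\le\widetilde O\big(\min\{1+C_T,\ T^{1/3}(1+V_T)^{2/3}\}\big).$$

### 3.4 COMPARISON WITH PRECEDING WORK

The ensemble of Zhang et al. [2020] shares one gradient among all its base algorithms. This works because both rates in (1) can be proved for linearized losses. The rate $R^\star$ instead uses the fact that a point just beyond a kink has small true loss, although its linearized loss can be large. Section 4 turns this discrepancy into a lower bound.

The restriction to one query is essential. Given a second query at an unplayed point, run the cutter there, and give the tracker the best of the last $2N$ queried points as its hint. By Lemma 2 this hint has total regret $O(N\bar V)$. Lemma 1 then gives $\widetilde O(\min\{\bar C,\bar V\})$ deterministically.

The earlier ensemble retains several advantages. It is dimension-free, computationally light, needs no loss values, and can exploit predictions of the gradients. Our algorithms use exact centroids and Gaussian expectations, and we make no claim about their running time.

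## 4 LOWER BOUNDS

For $C,V\in[1,T]$, let $\mathcal R_C$ and $\mathcal R_V$ denote an algorithm's worst-case expected regret over sequences with $C_T\le C$ and with $V_T\le V$, respectively. The algorithm may know $C$ and $V$. The hard sequences for $\mathcal R_C$ have unique minimizers, so the choice of $x_t^*$ plays no role.

**Theorem 3.** *For all $d\ge5$ and $T\ge2$ there is a domain $\mathcal X\subset\mathbb R^d$ on which the following hold for all $C,V\in[1,T]$.*

*(a) Every algorithm has $\mathcal R_C\ge\widetilde\Omega(C)$ and $\mathcal R_V\ge\widetilde\Omega(T^{1/3}V^{2/3})$.*

*(b) Every deterministic algorithm has $\mathcal R_C\,(\mathcal R_V+C)^2\ge\widetilde\Omega(TCV)$.*

The proof of (b) builds a slowly varying sequence in which every long excursion from the origin must touch a hidden kink. It then builds a twin sequence with identical feedback whose minimizers stay near the origin. In the twin, each touch costs about the length of the excursion. A learner that is safe on the twin therefore cannot make the excursions that the first sequence requires.

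**Corollary 1.** *Let $d\asymp\log T$ with $d\ge5$. Up to polylogarithmic factors, and in the worst case over domains:*

1. *The minimax regret over sequences with $C_T\le C$ or $V_T\le V$ is*
$$C+T^{1/3}V^{2/3}+(TCV)^{1/3}\ \ \text{(deterministic)},\qquad C+T^{1/3}V^{2/3}\ \ \text{(randomized)}.$$
2. *Among deterministic algorithms with regret $K\bar C$ on all sequences, the least possible $\mathcal R_V$ is $\sqrt{TV/K}+T^{1/3}V^{2/3}$.*
3. *The least worst-case ratio of a deterministic algorithm's regret to $\min\{\bar C,R^\star\}$ is $T^{1/9}$.*

*Proof.* For item 1, the upper bounds are Theorem 1 with $K=\max\{1,(TV/C^2)^{1/3}\}$ and Theorem 2. The lower bounds follow from Theorem 3 applied to $\max\{\mathcal R_C,\mathcal R_V\}$. Item 2 combines Theorem 1 with Theorem 3 at $C=1$. For item 3, use Theorem 1 with $K=T^{1/9}$, and item 1 with $C=T^{1/3}$ and $V=1$. □

**Remark 2.** In fixed dimension, the case $C=T^{1/3}$, $V=1$ has deterministic regret at least $T^{4/9-O(1/d)}$ and randomized regret at most $T^{1/3}\,\mathrm{polylog}(T)$. This does not contradict the usual derandomization by Jensen's inequality, because playing the mean changes the point at which the gradient is observed.

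## 5 CONCLUSION

At the optimal rates for one exact first-order query per round, adapting to both regularities has a polynomial price for deterministic learners. We determined this price and showed that randomization, or a second query, removes it. The best dependence on $d$, the trade-off in very small dimension, and the incorporation of gradient predictions remain open.

## A PROOFS OF LEMMAS 1 AND 2

**Construction of the Tracker.** Translate so that $0\in\mathcal X$. Let $\mathcal W\subset\mathbb R^{d+m}$ be the convex hull of $\mathcal X\times\{0\}$ and the points $(0,e_k)$. It lies in the unit ball. The linear map $A_i(x,\alpha)=x+\sum_k\alpha_ky_i^k$ sends $\mathcal W$ into $\mathcal X$ and has norm at most $\rho=\sqrt{m+1}$. Put $v_i=A_i^\top\gamma_i/\rho$, so that $\|v_i\|\le1$.

Let $Z\sim\mathcal N(0,\sigma^2I_{d+m})$ with $\sigma^2=c_0(d+L)$, and let $\lambda=\sigma^2/20$. For a large absolute constant $c_0$, Gaussian concentration gives

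$$\mathbb E\|Z\|\le\lambda,\qquad\mathbb E\big[\|Z\|^2\,\mathbf 1\{\|Z\|>\lambda-2\}\big]\le1/T.\tag{2}$$

Let $\psi(r)=\min\{r/2,3r/2\}$ and $W_1=0$. Define

$$\phi_i(\zeta)=\max_{w\in\mathcal W}\{\langle\zeta,w\rangle-W_i(w)\},\qquad w_i=\mathbb E\nabla\phi_i(Z),\qquad z_i=A_iw_i,$$

$$W_{i+1}(w)=\min_{w'\in\mathcal W}\big\{W_i(w')-\psi(\langle v_i,w_i-w'\rangle)+\lambda\|w-w'\|\big\}.$$

Each $W_i$ is $\lambda$-Lipschitz. Each $\phi_i$ is convex, and almost everywhere its gradient is the maximizer in its definition. Hence $w_i\in\mathcal W$.

**One Step.** Put $Y(\zeta)=\langle v_i,w_i-\nabla\phi_i(\zeta)\rangle\in[-2,2]$ and

$$\tilde\phi(\zeta)=\max_{w\in\mathcal W}\{\langle\zeta,w\rangle-W_i(w)+\psi(\langle v_i,w_i-w\rangle)\}.$$

The definition of $W_{i+1}$ gives $0\le\phi_{i+1}(\zeta)-\tilde\phi(\zeta)\le2(\|\zeta\|-\lambda)^+$. For almost every $\zeta$,

$$\psi(Y(\zeta))\le\tilde\phi(\zeta)-\phi_i(\zeta)\le\psi\big(Y(\zeta-\tfrac32v_i)\big).\tag{3}$$

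The left inequality follows by substituting the old maximizer. For the right one, consider the convex function $\chi(a)=\phi_i(\zeta-av_i)+a\langle v_i,w_i\rangle$. For both $a=\frac12$ and $a=\frac32$ we have $\tilde\phi(\zeta)\le\chi(a)\le\chi(0)+a\chi'(\frac32)$, and $\chi'(\frac32)=Y(\zeta-\frac32v_i)$.

Since $\mathbb EY(Z)=0$, the positive and negative parts of $Y(Z)$ have a common mean $\eta$. On the ball of radius $\lambda$, the ratio of the densities of $Z-\frac32v_i$ and $Z$ lies in $[0.9,1.1]$. By (2), both parts of $Y(Z-\frac32v_i)$ therefore have means in $[0.9\eta,1.1\eta]$, up to an error $O(1/T)$. With $\Phi_i=\mathbb E\phi_i(Z)$, inequality (3) yields

$$\Phi_{i+1}-\Phi_i\le-0.8\eta+O(1/T),\qquad\mathbb E|\tilde\phi(Z)-\phi_i(Z)|\le2.05\eta+O(1/T).$$

Gaussian integration by parts gives $w_i=\mathbb E[Z\phi_i(Z)]/\sigma^2$. Splitting the expectation at $\|Z\|=\lambda$ and using (2),

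$$\|w_{i+1}-w_i\|\le\tfrac{2.05}{20}\eta+O(1/T)\le\Phi_i-\Phi_{i+1}+O(1/T).\tag{4}$$

**Summation.** Lift the comparator to $\bar u_i=(u_i,0)$, or to the constant $(0,e_k)$ if it is the $k$-th hint. Then $r_i:=\langle v_i,w_i-\bar u_i\rangle=\langle\gamma_i,z_i-u_i\rangle/\rho$. Let $I=[p,q]$. Since $\mathbb EZ=0$, the recursion for $W$ gives

$$\Phi_{q+1}\ge-W_{q+1}(\bar u_q)\ge-W_p(\bar u_p)+\sum_{i\in I}\psi(r_i)-\lambda P.$$

The Lipschitz property of $W_p$ and (2) give $\Phi_p\le-W_p(\bar u_p)+3\lambda$. Summing (4), we obtain

$$\sum_{i\in I}\big(\psi(r_i)+\|w_{i+1}-w_i\|\big)\le\lambda(3+P)+O(1).$$

Multiply by $2\rho$, set $\mu_i=2\rho\|w_{i+1}-w_i\|$, and note that $2\rho\,\psi(r_i)\ge a_i-3b_i$. This proves Lemma 1. □

**Proof of Lemma 2.** The claim is trivial if some $\gamma_i=0$. Otherwise we use the theorem of Grünbaum [1960]: a half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $\mathrm{vol}(S_{N+1})<T^{-d}\mathrm{vol}(\mathcal X)$, so some point $u'\in u+(\mathcal X-u)/T$ is removed at some step $i$. Then $\langle\gamma_i,c_i-u\rangle<\langle\gamma_i,u'-u\rangle\le1/T$. □

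## B PROOF OF THEOREM 1

Write $V[t',t]=\sum_{t'<i\le t}\sup_{\mathcal X}|f_i-f_{i-1}|$. Then $|\Delta_t(x)-\Delta_{t'}(x)|\le2V[t',t]$, and $\sum_{t>n}V[t-n,t]\le nV_T$ for every $n$.

**Proof of Lemma 3.** All sums are over the given interval. Let $S$ be its set of collisions, and let $E$ be the sum of $\epsilon\theta_t$ over its advances. A walk starts at $\theta=1/T$, each advance adds at most $s\theta_t$, and at most one walk began before the interval. Therefore

$$\sum_{t\in S}\theta_t\le2+sE/\epsilon.\tag{5}$$

Convexity gives $\langle g_t,z_t-u_t\rangle\ge\Delta_t(x_t)-\Delta_t(u_t)-\theta_th_t$. We may thus apply Lemma 1 with the following pairs $(a,b)$:

- $(\Delta_t(x_t)+\epsilon\theta_t,\ \Delta_t(u_t))$ on advances;
- $(\Delta_t(x_t),\ \Delta_t(u_t)+1/T)$ on walks that end in their first round;
- $\frac1{6K}(\Delta_t(x_t),\ \Delta_t(u_t)+\theta_t)$ on collisions.

By (5) and $s/\epsilon\le K$, the terms $\theta_t$ contribute at most $1+E/2$ to $3\sum b$. Hence

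$$\sum_{t\notin S}\Delta_t(x_t)+\frac1{6K}\sum_{t\in S}\Delta_t(x_t)+\frac E2+\sum_t\mu_t\le3B+4\le7B.\tag{6}$$

This gives the bound $O(KB)$.

For the other bound, let $t$ be a collision and $t'$ the preceding round of the same walk, which is an advance. The centroid and the hints are unchanged between these rounds, so $\|x_t-x_{t'}\|\le\mu_{t'}+s\theta_t$. Thus

$$\Delta_t(x_t)\le\Delta_{t'}(x_{t'})+2V[t',t]+\mu_{t'}+s\theta_t.$$

At most one collision has $t'$ outside the interval, and it costs at most 1. By (5) and $s^2\le\epsilon$, we have $s\sum_{t\in S}\theta_t\le2+E$. Summing over collisions and using (6) gives $O(B+V_T)$. □

**Path-length Bound.** Apply Lemma 3 to each base with $u_t=x_t^*$. Passing to a subsequence does not increase the path-length, so the total regret is $O(LK\kappa\bar C)$.

**Temporal Variability Bound.** A walk of base $j$ takes at most $2L/s_j$ of its own rounds, and a cycle has at most $2L$ rounds. Let $\tau_j$ be the least power of two that is at least $12NL^2/s_j$. While base $j$ is active, any $\tau_j$ consecutive rounds contain a complete run of its cutter.

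We bound the regret of a base $k\le j$ up to any time at which $j$ is still active. For rounds $t\le2\tau_j$, Lemma 3 with the constant comparator $x_1^*$ gives $O(\kappa+\tau_jV_T)$.

For a round $t>2\tau_j$ of base $k$, let $y_t$ be its frozen hint with window $\tau_j$. The current walk began fewer than $\tau_j$ rounds earlier. So the window lies in $[t-2\tau_j,t]$, and it contains a complete run of base $j$'s cutter. By Lemma 2, some walk of that run ends at a round $i$ with $\langle g_i,c_i-x_t^*\rangle\le1/T$. The stopping rule gives $\langle g_i,x_i-c_i\rangle=-(1-\theta_i)h_i\le\epsilon_j$. Hence $f_i(x_i)\le f_i(x_t^*)+\epsilon_j+1/T$. The observed loss of $y_t$ is at most $f_i(x_i)$, so

$$\Delta_t(y_t)\le\epsilon_j+1/T+2V[t-2\tau_j,t].$$

Lemma 3 with this hint as comparator gives $O(\kappa+T\epsilon_j+\tau_jV_T)$. We can therefore fix $M$ as a large absolute constant times $\kappa+NL^2$ so that, for $k\le j$ and while $j$ is active,

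$$(\text{regret of base }k)+V_T\le\tfrac M2\,(1+T\epsilon_j+V_T/s_j).\tag{7}$$

**Combining Base Algorithms.** Assume $V_T\le T$, since otherwise the bound is trivial. Let $j$ be the largest index with $V_T/s_j\le1+T\epsilon_j$, and put $H=M(1+T\epsilon_j)$.

At the end of a cycle, the difference between the cumulative losses of two active bases is within $V_T$ of the difference between their regrets. Regrets are nonnegative, so (7) shows that base $j$ is never deactivated. Every base $k\le j$ then has regret at most $H$. A base $k>j$ has threshold at most $H$ and plays at most one round after the last test it passes, so its regret is at most $2H+1$. The total regret is $O(LH)$.

If $j=L$, then $T\epsilon_j\le1$. Otherwise $s=s_j/2$ satisfies $T\max\{s^2/K,s^3\}<V_T$, which gives $T\epsilon_j\le4(\sqrt{TV_T/K}+T^{1/3}V_T^{2/3})$. □

## C PROOF OF THEOREM 2

We first deduce the theorem from Lemma 4. Let $U=\min\{\bar C,R^\star\}\ge1$. Reaching a budget $R\ge2$ requires completing both stages with budget $R/2$, which has probability at most $\min\{1,\widetilde O(U/R)\}$. Once reached, that budget costs $\widetilde O(R+U)$ in expectation. Each budget therefore contributes $\widetilde O(U)$. The score of a monitored stage is at most $T$, so there are at most $L+2$ budgets.

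It remains to prove Lemma 4. Lemma 1 and Theorem 1 hold on every realized subsequence of rounds. For Theorem 1, pad the subsequence to length $T$ by repeating its last loss.

**Monitored Stage.** Let $Y=\mathbb E\sum_t\Delta_t(y_t)$ and $Z=\mathbb E\sum_t\Delta_t(z_t)$, summing over the stage. The points $y_t,z_t$ and the event that round $t$ belongs to the stage are determined before the action is drawn. Restricting either sum to one type of action therefore divides its expectation by three. Theorem 1, and Lemma 1 with comparators $x_t^*$ and $y_t$, give

$$Y\le\widetilde O(R^\star),\qquad Z\le3\min\{\kappa\bar C,\ Y+\kappa\}.$$

Integrating the positive part of the derivative along the segment shows that the third action adds, on average,

$$f_t(y_t)-\min_{[z_t,y_t]}f_t\ \in\ [\Delta_t(y_t)-\Delta_t(z_t),\ \Delta_t(y_t)]$$

to the score. The final score $Q\le R+1$ thus satisfies $Y-Z\le3\,\mathbb EQ\le Y$. The first inequality gives $Y=\widetilde O(R+\bar C)$. The second gives $\Pr(Q\ge R)=\widetilde O(R^\star/R)$ by Markov's inequality. By convexity, the expected regret of the stage is at most $Y+Z$, which proves the claims for this stage.

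**Audit Stage: Reduction to Tracking Blocks.** An incomplete last block costs at most $N'$, and we ignore it. For a complete block with tracker point $z$, let $F$ be the average of its losses and $\nu$ their temporal variability within the block. Put

$$D=\sum_{t\in\text{block}}\Delta_t(z),\qquad\Gamma=F(z)-\min_{\mathcal X}F.$$

Because the losses are fixed in advance, these quantities are determined before the block's option is drawn. So is the gain $G$ that an audit at each radius would produce.

An audit at radius $\ell$ costs at most $D+N'\ell$. The terms $N'\ell$ have expected total at most $T\sum_\ell\pi_\ell\ell\le R$. Tracking has probability at least $\frac12$. Hence

$$\mathbb E[\text{regret}]\le R+\mathbb E\sum_{\rm all}D,\qquad\mathbb E\sum_{\rm all}D\le2\,\mathbb E\sum_{\rm track}D.\tag{8}$$

**Audit Stage: Path-length Bound.** In each tracking block, take as comparator the minimizer $u$ of its first loss. Apply Lemma 1 with $a=D/N'$ and $b=\frac1{N'}\sum_t\Delta_t(u)$. The latter is at most the path-length within the block, so $\sum_{\rm track}D\le N'(3C_T+\kappa\bar C)$. By (8), the expected regret is $\widetilde O(R+\bar C)$.

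Moreover, $\langle g_t,z-x_t\rangle\le\Delta_t(z)$ gives $G\le D$. A block therefore adds at most $(L+1)D$ to the score in conditional expectation. Markov's inequality gives the stated probability $\widetilde O(\bar C/R)$.

**Audit Stage: Temporal Variability Bound.** Assume $\bar V\le T$, since otherwise the claim is trivial. Let $n$ be the largest power of two not exceeding $(T/\bar V)^{1/3}$. Then $n\bar V$, $T/n^2$ and $\sqrt{T/n}$ are all $O(R^\star)$. We treat separately the parts of $\Gamma$ below and above $\kappa/n$.

*Small gaps are detected.* Consider an audit at radius $\ell$. Apply Lemma 2 with a minimizer $u$ of $F$ to select a centroid $c$. Write $x_\theta=z+\theta(c-z)$, and let $g_\theta$ be the subgradient seen there. Since $|f_t-F|\le\nu$ on $\mathcal X$ throughout the block,

$$F(x_\ell)-F(u)\le2\nu+\tfrac1T+\tfrac{1-\ell}{\ell}\langle g_\ell,z-x_\ell\rangle,$$

$$F(x_\theta)-F(x_{2\theta})\le2\nu+\langle g_\theta,z-x_\theta\rangle\qquad(\theta=\ell/2,\dots,\ell2^{-L}).$$

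Also $F(z)\le F(x_{\ell2^{-L}})+1/T$. Adding these inequalities gives $\Gamma\le G/\ell+\delta$, where $\delta=2/T+2(L+1)\nu$. So $G\ge\ell\Gamma'$, where $\Gamma'=\min\{\kappa/n,(\Gamma-\delta)^+\}$.

Now take the largest radius with $\ell\le R\sqrt{n/T}$. It satisfies $\pi_\ell R\ge\ell/(n(2L+2))$. Each block thus adds, in conditional expectation, at least

$$\min\{\pi_\ell R,\ \ell\Gamma'\}\ge\frac{\ell\,\Gamma'}{(2L+2)\kappa}$$

to the score. The score never exceeds $2R$, and hence

$$\mathbb E\sum_{\rm all}\Gamma'\le\widetilde O(R/\ell)\le\widetilde O\big(R+\sqrt{T/n}\big).\tag{9}$$

*Large gaps are rare.* Number the tracking blocks $i=1,2,\dots$, and put $F_i^*=\min_{\mathcal X}F_i$. For $i>n$, define

$$\omega_i=\sum_{i-n<j\le i}\sup_{\mathcal X}|F_j-F_{j-1}|,\qquad v_i=\min_{i-n\le j<i}F_j(z_j),\qquad\xi_i=F_i(z_i)-v_i.$$

Averaging over positions within a block shows that $(F_i)$ has temporal variability at most $V_T$. Hence $\sum_i\omega_i\le nV_T$.

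Apply Lemma 1 on $[i-n,i-1]$ with a minimizer of $F_i$ as the constant comparator. It shows that some $j$ in this interval has $\Gamma_j\le\kappa/n+6\omega_i$. Therefore

$$v_i\le F_i^*+\kappa/n+7\omega_i,\qquad\text{and so}\qquad(\Gamma_i-\kappa/n)^+\le\xi_i^++7\omega_i.$$

The hint $y_i$ with window $n$ satisfies $F_i(y_i)\le v_i+\omega_i$. Lemma 1 with this comparator gives $\sum_i\xi_i^+\le3\sum_i(\xi_i^-+\omega_i)+\kappa$.

To bound $\sum_i\xi_i^-$, split the indices $i>n$ into at most $T/n$ intervals of length at most $n$. Within one interval, let $i_1<\dots<i_r$ be the indices with $\xi_i<0$. Since $v_{i_{q+1}}\le F_{i_q}(z_{i_q})$, their contributions telescope to at most

$$v_{i_1}-F_{i_r}^*\le\kappa/n+7\omega_{i_1}+\omega_{i_r}.$$

The first $n$ blocks have $\Gamma_i\le1$. Altogether,

$$\sum_{\rm track}(\Gamma-\kappa/n)^+=O(\kappa+\kappa T/n^2+n\bar V).\tag{10}$$

Finally, $D/N'\le\Gamma+\nu\le\Gamma'+(\Gamma-\kappa/n)^++\delta+\nu$, and $\sum_{\rm all}(\delta+\nu)=O(L\bar V)$. Substituting (9) and (10) into (8) gives expected regret $\widetilde O(R+R^\star)$. □

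## D PROOF OF THEOREM 3

**The Domain.** Let $n=\lfloor(d-3)/2\rfloor$ and $\beta=\lceil T^{1/n}\rceil$. Let $\mathcal X$ consist of the points $x=(\alpha,\rho,q,p,w)\in\mathbb R^3\times\mathbb R^n\times\mathbb R^n$ with

$$|\alpha|\le1,\qquad\|w\|_\infty\le\rho\le1,\qquad0\le q\le n\beta^2\rho,\qquad\|p\|^2\le\rho q.$$

If $d$ is even, add an unused coordinate in $[0,1]$. This set is a convex body containing $0$. Choose distinct $p_1,\dots,p_T\in\{0,\dots,\beta-1\}^n$ and define the linear functions

$$h_j(x)=\rho-8\big(q-2\langle p_j,p\rangle+\rho\|p_j\|^2\big).$$

On $\mathcal X$ we have $h_j\le\rho(1-8\|p/\rho-p_j\|^2)$ if $\rho>0$, and $h_j=0$ if $\rho=0$. Consequently,

$$h_j\le1,\quad\text{and at each point at most one }j\text{ satisfies }h_j+\rho>0.\tag{11}$$

The point $x^j=(0,1,\|p_j\|^2,p_j,0)$ lies in $\mathcal X$ and has $h_j(x^j)=1$.

Let $H=(d\beta)^{O(1)}$ bound the diameter, $2\max_j\sup_{\mathcal X}|h_j|$, and the Lipschitz constants of all losses below. Dividing points by $H$ and losses by $H^2$ restores the normalization of Section 3. This does not increase $C_T$ or $V_T$, and it divides the regret by $H^2$. Since $\widetilde\Omega$ absorbs powers of $H$ and $\beta$, we work without rescaling.

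Given $m\le T$, split time into $m$ blocks of length $\tau$ or $\tau+1$, where $\tau=\lfloor T/m\rfloor\ge T/(2m)$. Let $j(t)$ be the block containing round $t$. For the losses below, the reported subgradient of the maximum is the sum of the gradients of its strictly positive terms $(\cdot)^+$. This is valid because, by (11), all positive terms have the same index $j$.

**Path-length Bound.** Let $f_t(x)=\|x-\xi_te_1/2\|$ with independent uniform signs $\xi_t$ for $t\le\lfloor C\rfloor$, and repeat the last loss afterwards. Then $C_T\le C$, and the expected regret is at least $\lfloor C\rfloor/2$.

**Temporal Variability Bound.** Let $a_1,\dots,a_m$ be independent and uniform on $[\frac12,1]$. Put $\epsilon=\tau^{-2}$ and

$$o(x)=\max_{j\le m}(h_j(x)-a_j)^+,\qquad f_t=2o-\epsilon h_{j(t)}.$$

In block $j$, comparison with the point $a_jx^j$ gives $\Delta_t\ge o+\epsilon(a_j-h_j)^+$. Charge the regret of round $t$ to $j$ if $j=j(t)$ or $h_j(x_t)>0$. By (11), each round is charged at most twice.

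Fix $j$, the learner's coins, and all $a_i$ with $i\ne j$. Consider the reference run with $a_j=1$. The actual run makes the same queries up to and including the first one with $h_j>a_j$. Look at the first $\tau$ rounds charged to $j$ in the reference run.

- Suppose all of them have $h_j\le\frac34$. With probability $\frac14$ we have $a_j>\frac78$, and then they all occur in the actual run. Each costs at least $\epsilon/8$, since outside block $j$ such a round has $h_{j(t)}\le0$. The expected charge is at least $1/(32\tau)$.
- Otherwise, their values of $h_j$ divide $[\frac12,\frac34]$ into at most $\tau$ intervals. If $a_j$ lies in one of these, the first query with $h_j>a_j$ has $o$ at least the distance from $a_j$ to that interval's right endpoint. The expected charge is at least the sum of the squared lengths, which is at least $1/(16\tau)$.

The expected regret is therefore at least $m/(64\tau)\ge m^2/(64T)$. Meanwhile, $V_T\le H\epsilon(m-1)\le4Hm^2(m-1)/T^2$. Taking $m=\max\{1,\lfloor(T^2V/(4H))^{1/3}\rfloor\}$ completes the proof of (a).

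**The Trade-off.** Fix a deterministic algorithm. Let $R=\max\{\mathcal R_C,C\}$ and $\epsilon=C/(24\beta R\tau)$. For signs $\sigma_{jk}$, define

$$f_t(x)=|\alpha|+\max_{j\le m}\sum_{k=1}^n\big(h_j(x)+\sigma_{jk}w_k-\beta^{-k}\big)^+-\epsilon h_{j(t)}(x).$$

The reported subgradient of $|\alpha|$ is $\zeta_te_1$, where $\zeta_t=1$ if $\alpha\ge0$ and $\zeta_t=-1$ otherwise.

We choose the signs by a resisting oracle [Nemirovski and Yudin, 1983]. At the first query with $h_j+|w_k|>\beta^{-k}$, fix $\sigma_{jk}$ so that $\sigma_{jk}w_k=|w_k|$. The term $(j,k)$ is positive at that query, and it vanished at all earlier queries for either sign. Signs that are never fixed are set to $1$. This defines a fixed sequence of losses consistent with all the feedback.

Let $\ell_j\in[0,1]$ be the largest value of $h_j(x_t)^+$ in block $j$. Replacing the last component of $x^j$ by $w=(-\sigma_{jk})_k$ gives a point of loss $-\epsilon$ in block $j$, by (11). Hence

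$$\mathbf{Reg}_T^d\ge\epsilon\tau\Big(m-\sum_j\ell_j\Big),\qquad V_T\le H\epsilon m\le\frac{HCm^2}{RT}.\tag{12}$$

*Claim:* $\sum_j\ell_j\le2\beta R$.

Suppose not, and let $J$ be the first index at which $\Lambda=\sum_{j\le J}\ell_j$ exceeds $2\beta R$. Then $\Lambda\le3\beta R$. For $t$ in the first $J$ blocks, let $P_t$ be the sum of the offsets $\beta^{-k}$ over the terms that are positive at $x_t$, and put

$$u_t=-\zeta_t\Big(\epsilon\ell_{j(t)}+\frac1{4T}\Big)e_1\in\mathcal X.$$

The function $h_j+\sigma_{jk}w_k$ is linear, so each positive term contributes more than $\beta^{-k}$ to $\langle g_t,x_t\rangle$. Thus $\langle g_t,x_t\rangle\ge P_t-\epsilon\ell_{j(t)}$. The first coordinate of $g_t$ is $\zeta_t$, and therefore

$$\langle g_t,x_t-u_t\rangle\ge P_t+\frac1{4T}.\tag{13}$$

Define the twin losses

$$\tilde f_t(x)=\max\Big\{\langle g_t,x-u_t\rangle,\ \frac{\|x-u_t\|}{8TH}\Big\}+c_t,$$

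where the constant $c_t$ makes $\tilde f_t(x_t)=f_t(x_t)$. After block $J$, repeat the last twin loss. The unique minimizer of $\tilde f_t$ is $u_t$. By (13), $\tilde f_t$ is differentiable at $x_t$ with gradient $g_t$. The algorithm is deterministic and receives identical feedback, so it plays the same points on the twin through block $J$.

The twin has path-length at most

$$2\sum_t\|u_t\|\le\tfrac12+4\tau\epsilon\Lambda\le\tfrac12+\tfrac C2\le C.$$

By (13), its regret is at least $\sum_tP_t$. For each $j\le J$ with $\ell_j>\beta^{-n}$, choose $k\in\{1,\dots,n\}$ with $\ell_j/\beta\le\beta^{-k}<\ell_j$. The sign $\sigma_{jk}$ was fixed by the end of block $j$, in a round where the term $(j,k)$ was positive. Since $\beta^{-n}\le1/T$,

$$\sum_tP_t\ge\sum_{j\le J}\frac{\ell_j-1/T}{\beta}\ge\frac{\Lambda-1}{\beta}>R\ge\mathcal R_C.$$

This contradicts the definition of $\mathcal R_C$ and proves the claim.

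**Choosing the Number of Blocks.** Put $m_*=\sqrt{RTV/(HC)}$. There are three cases.

- Case 1 ($5\beta R\le m_*\le T$). Take $m=\lfloor m_*\rfloor\ge4\beta R$. By (12) and the claim, $V_T\le V$ and $\mathcal R_V\ge\epsilon\tau m/2\ge Cm_*/(96\beta R)$. Hence $R\,\mathcal R_V^2\ge\widetilde\Omega(TCV)$.
- Case 2 ($m_*<5\beta R$). Rearranging gives $RC^2\ge TCV/(25\beta^2H)$.
- Case 3 ($m_*>T$). Rearranging gives $RV^2\ge TCV$, and part (a) gives $\mathcal R_V\ge\widetilde\Omega(V)$.

In every case, $R(\mathcal R_V+C)^2\ge\widetilde\Omega(TCV)$. Part (a) also gives $\mathcal R_C\ge\widetilde\Omega(R)$, which proves (b). □
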